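\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large The Price of Noise for Cutting-Plane Methods:\\ A Minimalist Bayesian Approach}
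\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The center of gravity method maintains a belief about the optimum alone. It minimizes a convex function on $\RR^d$ with $\widetilde O(d)$ exact subgradients, and the Lipschitz constant enters only through a logarithm. We study the same task when the subgradients carry noise of variance $\sigma^2$. Let $R$ bound the norm of a minimizer, let $\varepsilon$ be the target accuracy, and set $\kappa=\sigma R/\varepsilon$. We construct a generalized posterior for the optimum that solves the problem with
\[
\widetilde O\big(d+d\kappa^{2/3}+\kappa^2\big)
\]
queries, improving the known bound $\widetilde O(d+d\kappa^2)$. The guarantee persists when the mean of the feedback is an approximate subgradient, chosen adversarially with relative error up to $1/2$. For every fixed positive relative error we prove a matching lower bound, which determines the query complexity up to logarithmic factors. For exactly unbiased subgradients we prove the lower bound $\widetilde\Omega(d\kappa^{4/13})$, so the costs of noise and dimension do not add in that model either.
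\end{abstract}
\noindent{\bf Keywords:} Stochastic convex optimization, cutting-plane method, generalized posterior, query complexity.

\section{Introduction}

Two classical methods delimit the cost of nonsmooth convex optimization. Suppose that an $L$-Lipschitz convex function on $\RR^d$ has a minimizer of norm at most $R$, and that we seek an $\varepsilon$-optimal point. Cutting-plane methods need $O(d\log(LR/\varepsilon))$ subgradients, but these must be accurate. Stochastic gradient descent accepts noise of variance $\sigma^2$, but needs $O(L^2R^2/\varepsilon^2+\kappa^2)$ queries, where $\kappa=\sigma R/\varepsilon$ \citep{NY83}. A problem that is both ill-conditioned and noisy is expensive for either method.

The minimalist Bayesian framework of \citet{Wan25} suggests where to look for a remedy. It places a prior on the optimum only, and it recovers the center of gravity and ellipsoid methods from noiseless feedback. Since belief updates are meant for noisy data, one may hope that a posterior for the optimum combines the strengths of both methods. \citet{MOSZ25} asked a quantitative form of this question: do $\widetilde O(d+\kappa^2)$ queries suffice under a variance bound? They proved the bound $\widetilde O(d+d\kappa^2)$, which pays the full statistical price for each cut.

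We show that $\kappa^{2/3}$ samples per cut are enough. Such a cut is too inaccurate to be imposed as a constraint. We therefore regard its normal vector as a nuisance parameter and keep correcting it with the algorithm's own trajectory.

\paragraph{Main contributions}
\begin{itemize}
\item (Algorithm) We design a log-concave generalized posterior for the optimum in which old cuts are revised as the search moves. The algorithm queries its mode.

\item (Upper bound) The algorithm needs $\widetilde O(d+d\kappa^{2/3}+\kappa^2)$ queries. The noise may be heavy-tailed and may depend on the query, and its mean may be an approximate subgradient. In particular, the dimension-free rate $\widetilde O(\kappa^2)$ is attained once $\kappa^2\ge d^{3/2}$.

\item (Lower bounds) If the subgradients may have any fixed positive relative error, then all three terms are necessary, and so is the threshold $d^{3/2}$. Without such error we prove a lower bound $\widetilde\Omega(d\kappa^{4/13})$. This answers the question of \citet{MOSZ25} in the negative, although it leaves the exponent in their model between $4/13$ and $2/3$.
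\end{itemize}

\paragraph{Related work}
\citet{Wan25,Wan26} develops posteriors for the optimum through profile likelihood and analyzes them in multi-armed bandits. Probabilistic bisection maintains such a posterior under noise in one dimension \citep{WFH13}. Our factors come from loss functions, as in \citet{BHW16}, and are not profile likelihoods.

The closest work is \citet{MOSZ25}, which builds on \citet{SZh23}. Besides the bound above, it attains $\widetilde O(d+\kappa^2)$ when the noise is of order $\sigma/\sqrt d$ in every direction with high probability. \citet{TPKO26} obtain that rate from a bound $\sigma^2/d$ on each directional variance. We assume a bound on the total variance only. Approximate subgradients are studied by \citet{DGN14} and \citet{dOS14}, among others.

Several tools are borrowed. The mode of our posterior is a dual averaging iterate \citep{Nes09}, and its penalty is the hyperbolic entropy of \citet{GHS20}. Discarding old cuts goes back to \citet{Vai96}, and counting new ones with a log-determinant resembles online row sampling \citep{CMP16}. Learning a preconditioner online from the iterates appears in the quasi-Newton method of \citet{JJM23} for smooth deterministic problems. Our lower bounds combine the hidden directions of \citet{Nem94}, a wall in the spirit of \citet{BJLLS19}, and a random linear barrier that charges for linearly independent queries, as in \citet{MSSV22}.

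\paragraph{Outline}
Section~\ref{sec-prelim} defines the model. Section~\ref{sec-method} presents the posterior and the algorithm. Section~\ref{sec-theory} states the upper and lower bounds, and Section~\ref{sec-discussion} lists open questions. The proofs are in the appendices.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|u\|_A^2=u^\top Au$. The Euclidean norm is $\|\cdot\|$, its unit ball is $\BB$, and $\Pi_L$ is the projection onto $L\BB$. The relations $\lesssim$ and $\asymp$ hide constant factors. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log d$ and $\log(LR/\varepsilon)$.

\section{Preliminaries}\label{sec-prelim}

We first describe the feedback model and then explain why noise is an obstacle for cutting planes.

\subsection{Stochastic convex optimization}

Let $f:\RR^d\to\RR$ be convex and $L$-Lipschitz, with a minimizer $x^*\in R\BB$. Write $\Delta(x)=f(x)-f(x^*)$. The agent knows $L,R,\sigma,\varepsilon$ and learns about $f$ only through the following oracle.

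\begin{assumption}[Noisy subgradients]\label{ass}
Fix $\theta\in[0,1/2]$. A query at $x$ returns a vector $G$ such that, conditionally on the past,
\[
\EE G=g(x),\qquad \EE\|G-g(x)\|^2\le\sigma^2,
\]
where
\begin{equation}\label{eqn-subgrad}
f(x')\ge f(x)+\ip{g(x)}{x'-x}-\theta\Delta(x),\qquad\forall x'\in\RR^d.
\end{equation}
The vector $g(x)$ is chosen when $x$ is first queried, possibly depending on the past, and stays the same at later queries of $x$.
\end{assumption}

Condition \eqref{eqn-subgrad} implies $\|g(x)\|\le L$.

\begin{example}[Unbiased gradients]
The case $\theta=0$ contains the variance-bounded stochastic gradient oracle of \citet{MOSZ25}.
\end{example}

\begin{example}[Approximate maximization]
Let $f(x)$ be the largest violation in a feasible system of convex constraints, so that $f(x^*)=0$. Suppose a subroutine finds a constraint violated by at least $(1-\theta)f(x)$, and we observe noisy subgradients of that constraint. Then \eqref{eqn-subgrad} holds. If the subroutine is warm-started and caches its answers, its choice depends on the past in the way that Assumption~\ref{ass} permits.
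\end{example}

\begin{definition}[Query complexity]
Let $\cN_\theta=\cN_\theta(d,L,R,\sigma,\varepsilon)$ be the smallest number of queries with which a randomized algorithm outputs $\hat x$ satisfying $\PP[\Delta(\hat x)\le\varepsilon]\ge2/3$, for every such function and oracle.
\end{definition}

The complexity is nondecreasing in $\theta$. It is known that
\begin{equation}\label{eqn-known}
\cN_0=\widetilde\Omega\big(\kappa^2+\min\{L^2R^2/\varepsilon^2,\,d\}\big);
\end{equation}
see Theorem 5 of \citet{MOSZ25}, whose oracles have bounded variance.

\subsection{Cutting planes and their challenges}

With exact subgradients and a uniform prior, the generalized posterior of \citet{Wan25} is uniform over the points $x$ that satisfy $\ip{g(x_s)}{x-x_s}\le0$ for all past queries $x_s$. Suppose that we replace $g(x_s)$ by an average of $K$ noisy answers. The resulting cut may be wrong by $\sigma R/\sqrt K$ at $x^*$. Making this error smaller than $\varepsilon$ requires $K\gtrsim\kappa^2$, and there are about $d$ cuts.

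Convexity offers more information than this calculation uses. A tangent plane lies below $f$ at every later query, and not just at $x^*$. Each nearly optimal query thus constrains the slopes of all earlier cuts at once. The method below turns these constraints into slope corrections.

\section{A generalized posterior with revisable cuts}\label{sec-method}

By rescaling, assume $R=\varepsilon=1$, so that $\sigma=\kappa$. A \emph{cut} is indexed by the round $s$ in which it was created. It stores the query $x_s$, a level $j_s$ with weight $\lambda_s=2^{-j_s}$, an \emph{anchor} $z_s\in\BB$, and an estimate $\hat m_s\in L\BB$ of the slope
\[
m_s=\lambda_s\,g(x_s).
\]
The anchor and the estimate change whenever the cut is \emph{selected}. A cut is \emph{active} until it has been selected $K$ times.

Our belief at the start of round $t$ has density proportional to $e^{-F_t}$ on $\BB$, where
\begin{equation}\label{eqn-F}
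F_t(x)=\frac P2\|x\|^2+\sum_{i<t}\ip{h_i}{x}
+\sum_{s}\Big[\psi\big(\ip{\hat m_s}{x-z_s}\big)-\frac\mu2\|x-z_s\|^2\Big],
\qquad
\psi(w)=\frac1\eta\int_0^w\arsinh(y)\,\mathrm dy .
\end{equation}
The last sum runs over all existing cuts, active or not, at their current values. The first term is a Gaussian prior, and the vectors $h_i$ are built from the feedback. Each cut adds a soft slab whose penalty grows almost linearly, and it cancels a small part of the prior precision.

Let $C_0$ be a large universal integer. We use the parameters
\begin{equation}\label{eqn-params}
\begin{gathered}
\Lambda=C_0\lceil\log(2+L)\rceil,\quad J=\lceil\log_2(2+L)\rceil,\quad
K=\lceil\Lambda^8(1+\kappa)^{2/3}\rceil,\quad T=dK+K^3,\\
q=\Lambda^2/K,\quad N=2qT,\quad P=T/\Lambda,\quad P_0=T/\Lambda^2,\quad \mu=\frac P{2N}=\frac K{4\Lambda^3},\\
c=\Lambda^{-3},\quad\eta=\Lambda^{-4},\quad\beta=\Lambda^{-9},\quad\rho=K\Lambda^{-18}.
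\end{gathered}
\end{equation}
At most $N$ cuts are ever created, so $F_t$ is $(P/2)$-strongly convex. To measure how steep a new subgradient is, define
\[
A_j=P_0I+\sum_{s\text{ active},\ j_s\ge j}\hat m_s\hat m_s^\top,\qquad j=0,\dots,J.
\]
Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[h]
\caption{Posterior mode search with revisable cuts}\label{alg}
{\bf Input:} The parameters \eqref{eqn-params}. Start with no cuts.\\
{\bf For $t=1,\dots,T$:}
\begin{itemize}
\item[] {\bf Step 1 (decision).} Let $x_t$ minimize $F_t$ over $\BB$.

\item[] {\bf Step 2 (selection).} Query $x_t$ and apply $\Pi_L$ to the answer to get $G_t'$. Let $j_t$ be the smallest $j\ge0$ with $\|2^{-j}G'_t\|_{A_j^{-1}}\le1$. Put $\lambda_t=2^{-j_t}$ and $u_t=\lambda_tA_{j_t}^{-1}G_t'$. Let $\alpha_s=\ip{\hat m_s}{u_t}$ for the cuts appearing in $A_{j_t}$, and $\alpha_s=0$ for the others. Select the cut $S=s$ with probability $\alpha_s^2$, and select none with the remaining probability.

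\item[] {\bf Step 3 (tilt).} Query $x_t$ again to get $G_t$, and query $x_S$ to get $G_t''$. Set
\[
h_t=\lambda_tG_t-c\lambda_SG_t'' .
\]
If no cut is selected, set $h_t=\lambda_tG_t$ and skip Step 4.

\item[] {\bf Step 4 (revision).} With $v_t=x_t-z_S$ and $w_t=\ip{\hat m_S}{v_t}$, update
\[
z_S\leftarrow z_S+\beta v_t,\qquad \hat m_S\leftarrow\Pi_L\big(\hat m_S-\rho\sgn(w_t)v_t\big).
\]

\item[] {\bf Step 5 (new cut).} Toss a coin with heads probability $q$. If it shows heads, $j_t\ge1$, and fewer than $N$ cuts exist, average $K$ new answers at $x_t$ and apply $\Pi_L$ to get $\bar G_t$. Then create cut $t$ with $\hat m_t=\lambda_t\bar G_t$ and $z_t=x_t$.
\end{itemize}
{\bf Output:} The average $\hat x$ of $x_t$ over the rounds with $j_t=0$, or the origin if there are none.
\end{algorithm}

Step 2 is well defined. Indeed, $j=J$ passes the test, and the definition of $u_t$ gives
\begin{equation}\label{eqn-decomp}
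\lambda_tG_t'=P_0u_t+\sum_s\alpha_s\hat m_s,\qquad P_0\|u_t\|^2+\sum_s\alpha_s^2\le1 .
\end{equation}

\begin{remark}[Roles of the updates]
Step 3 withdraws a little weight from an old subgradient. By convexity, this earns a gain in the regret analysis proportional to $|\ip{m_S}{x_t-x^*}|$. Step 4 is online gradient descent on the observable loss $|\ip{\hat m_S}{v_t}|$, whose value at the true slope is paid for by that gain. The negative quadratic terms in \eqref{eqn-F} act as momentum and pay for the squared movements $\|v_t\|^2$.
\end{remark}

\begin{remark}[The exponent $2/3$]
Ignore logarithms. A new cut has squared error $\kappa^2/K$, and correcting it with step size $\rho\approx K$ costs $\kappa^2/K^2$ in regret. About one cut is created every $K$ rounds, so each cut may cost $K$. Equating the two gives $K\approx\kappa^{2/3}$.
\end{remark}

\begin{remark}[Computation and constraints]
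Each round solves one smooth, strongly convex program and at most $J+1$ linear systems. No posterior sampling is needed. The analysis is unchanged when we minimize over a closed convex subset of $\BB$, provided that $\|g\|\le L$ and \eqref{eqn-subgrad} hold on that set.
\end{remark}

\section{Theoretical analysis}\label{sec-theory}

Our main result bounds the number of queries. It is proved in Appendix~\ref{sec-upper-proof}.

\begin{theorem}[Upper bound]\label{thm-upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns an $\varepsilon$-optimal point with probability at least $2/3$. Consequently, there is a universal constant $C$ such that for all $\theta\in[0,1/2]$,
\[
\cN_\theta\le C\big(d+d\kappa^{2/3}+\kappa^2\big)\log^{26}(2+LR/\varepsilon).
\]
\end{theorem}

We have not tried to reduce the power of the logarithm. When $\kappa^2=d$, the theorem improves the bound of \citet{MOSZ25} from $d^2$ to $d^{4/3}$. When $\kappa^2\ge d^{3/2}$, it saves a full factor of $d$ and matches \eqref{eqn-known}.

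The next theorem shows that a mixed term is unavoidable. Its proof is in Appendix~\ref{sec-lower-proof}.

\begin{theorem}[Lower bounds]\label{thm-lower}
For each $\theta\in[0,1/2]$ there is a constant $C_\theta$ with the following property. If $d\ge C_\theta$, $LR/\varepsilon\ge d^3$ and $C_\theta\log d\le\kappa^2\le d^2$, then
\[
\cN_\theta\ge\frac{d\,\kappa^{2/3}}{C_\theta\log^{4/3}d}\quad\text{for }\theta>0,
\qquad\qquad
\cN_0\ge\frac{d\,\kappa^{4/13}}{C_\theta\log^{15/13}d}\quad\text{for }\theta=0 .
\]
\end{theorem}

The oracle behind the first bound chooses its approximate subgradients using the past. The one behind the second uses a fixed subgradient selection. At $\kappa^2=d$, the second bound is $\widetilde\Omega(d^{15/13})$, which rules out the rate $\widetilde O(d+\kappa^2)$.

\begin{corollary}[Query complexity]\label{cor}
Fix $\theta\in(0,1/2]$ and let $LR/\varepsilon\ge d^3$. Then
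\[
\cN_\theta=\widetilde\Theta\big(d+d\kappa^{2/3}+\kappa^2\big).
\]
In particular $\cN_\theta=\widetilde O(\kappa^2+d^{3/2})$, and this fails if $3/2$ is replaced by any smaller exponent.
\end{corollary}

The short derivation is in Appendix~\ref{sec-cor-proof}.

\section{Discussion}\label{sec-discussion}

A belief about the optimum, together with point estimates of $\widetilde O(d+\kappa^{4/3})$ nuisance slopes, achieves the optimal query complexity for noisy approximate subgradients up to logarithms. Three questions remain. First, for $\theta=0$ we have not determined the exponent of the mixed term. By Theorem~\ref{thm-lower}, any method that improves on $2/3$ must lose that improvement under arbitrarily small fixed relative errors. Second, our parameters are chosen for a short proof, and a practical version needs much smaller logarithmic factors. Third, it would be useful to adapt to an unknown noise level.

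\appendix

\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper-proof}

\subsection{Preparations}

We keep the scaling $R=\varepsilon=1$. Constants hidden by $\lesssim$ and $O(\cdot)$ are universal and do not depend on $C_0$. We repeatedly use
\[
\Lambda\ge C_0,\qquad K\ge\Lambda^8,\qquad T\ge K^3\ge\Lambda^{24}\kappa^2 .
\]
Let $S_t$ be the cut selected in round $t$. When there is none, $v_t$, $w_t$ and all terms involving $S_t$ are zero. Within round $t$, the symbols $\hat m_s$ and $z_s$ denote the values before Step 4. Define
\[
r_t=\lambda_t\ip{g(x_t)}{x_t-x^*},\qquad \ell_s(x)=\ip{m_s}{x-x^*},
\]
and
\[
\cR=\EE\sum_tr_t,\qquad\cA=\EE\sum_t|\ell_{S_t}(x_t)|,\qquad\cW=\EE\sum_t|w_t|,\qquad\cV=\EE\sum_t\|v_t\|^2 .
\]
All summands are bounded, so these quantities are finite. Taking $x'=x^*$ in \eqref{eqn-subgrad} gives
\begin{equation}\label{eqn-r}
r_t\ge\lambda_t\Delta(x_t)/2\ge0 .
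\end{equation}

Let $e_s^0$ be the value of $\hat m_s-m_s$ when cut $s$ is created. The coin in Step 5 is independent of $r_t$, and $\Pi_L$ does not increase the distance to $g(x_t)$. Summing over the created cuts therefore yields
\begin{equation}\label{eqn-created}
\EE\sum_sr_s\le q\cR,\qquad\EE\sum_s\|e_s^0\|^2\le qT\kappa^2/K .
\end{equation}

In round $t$, put $\tilde\alpha_s=\alpha_s-c\,\mathbf 1(S_t=s)$. By \eqref{eqn-decomp}, we have $h_t=\sum_s\tilde\alpha_s\hat m_s+\xi_t$, where
\begin{equation}\label{eqn-xi}
\xi_t=P_0u_t+\lambda_t(G_t-G_t')-c\lambda_{S_t}\big(G_t''-g(x_{S_t})\big)+c(\hat m_{S_t}-m_{S_t}).
\end{equation}

We need three deterministic facts. The first two are proved in Sections~\ref{sec-round} and \ref{sec-cut}.

\begin{lemma}[One round]\label{lem-round}
We have $\min_\BB F_{t+1}\ge\min_\BB F_t+\ip{h_t}{x_t}-E_t$, where
\[
E_t=\eta\sum_s\tilde\alpha_s^2\big(1+|\ip{\hat m_s}{x_t-z_s}|\big)+\frac{2\|\xi_t\|^2}P+\frac{|w_t|}{\Lambda^4}-\frac{K\|v_t\|^2}{20\Lambda^{12}} .
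\]
\end{lemma}

\begin{lemma}[One cut]\label{lem-cut}
Let $I_s=\{t:S_t=s\}$, and let $D_s$ be the value of $|\ip{\hat m_s}{x^*-z_s}|$ after round $T$. Then
\[
\sum_{t\in I_s}|w_t|+\frac{D_s}\beta\le2\sum_{t\in I_s}|\ell_s(x_t)|+\frac{r_s}\beta+\frac{\|e_s^0\|^2}{2\rho}+\frac\rho2\sum_{t\in I_s}\|v_t\|^2+\frac{2\rho}{\beta^2}.
\]
\end{lemma}

\begin{lemma}\label{lem-logdet}
The function $\log\det(I+\sum_ip_ip_i^\top)$ is $2$-Lipschitz in each vector $p_i$.
\end{lemma}

\begin{proof}
Call the matrix $A$. The gradient in $p_i$ is $2A^{-1}p_i$. Since $A\succeq I$ and $A\succeq p_ip_i^\top$, we have $\|A^{-1}p_i\|^2\le p_i^\top A^{-1}p_i\le1$.
\end{proof}

\subsection{Bounding $\cR$ and $\cV$}

We estimate $Z=\EE\sum_t\ip{h_t}{x_t-x^*}$ from both sides.

\paragraph{Bounding $Z$ from below.}
If $S_t=s$, then $\lambda_s\le\lambda_t$. Applying \eqref{eqn-subgrad} at $x_s$ with $x'=x_t$, and then \eqref{eqn-r}, we get
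\[
\ell_s(x_t)=r_s+\lambda_s\ip{g(x_s)}{x_t-x_s}\le r_s+\lambda_s\big[\Delta(x_t)-(1-\theta)\Delta(x_s)\big]\le r_s+2r_t .
\]
The right-hand side is nonnegative, so $-\ell_s(x_t)\ge|\ell_s(x_t)|-2r_s-4r_t$.

The answers $G_t$ and $G_t''$ are drawn after $\lambda_t$ and $S_t$ are fixed. Hence $Z=\EE\sum_t[r_t-c\,\ell_{S_t}(x_t)]$. Each cut is selected at most $K$ times, so \eqref{eqn-created} gives $\EE\sum_tr_{S_t}\le Kq\cR$. Therefore
\begin{equation}\label{eqn-Z-lower}
Z\ge(1-4c-2cKq)\cR+c\cA\ge(1-3/\Lambda)\cR+\Lambda^{-3}\cA .
\end{equation}

\paragraph{Bounding $Z$ from above.}
All arguments of $\psi$ lie in $[-2L,2L]$. On this interval $\psi$ is $\Lambda^5$-Lipschitz, because $\arsinh(2L)\le\Lambda$. Sum Lemma~\ref{lem-round} over $t$, and use $\min_\BB F_1\ge0$ and $\min_\BB F_{T+1}\le F_{T+1}(x^*)$. This gives
\[
Z\le\frac P2+\Lambda^5\,\EE\sum_sD_s+\EE\sum_tE_t .
\]
We have $\tilde\alpha_s^2\le2\alpha_s^2+2\cdot\mathbf 1(S_t=s)$, and $S_t=s$ has conditional probability $\alpha_s^2$. Thus the first term of $E_t$ has expectation at most $4\eta(1+\EE|w_t|)$. Since $\eta=\Lambda^{-4}=\Lambda^5\beta$,
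\begin{equation}\label{eqn-Z-upper}
Z\le\frac P2+4\eta T+\frac5{\Lambda^4}\Big(\cW+\frac1\beta\EE\sum_sD_s\Big)+\frac2P\EE\sum_t\|\xi_t\|^2-\frac{K\cV}{20\Lambda^{12}} .
\end{equation}

By Lemma~\ref{lem-cut} and \eqref{eqn-created}, the third term is at most
\begin{align}
\frac5{\Lambda^4}\Big(2\cA+\frac{q\cR}\beta+\frac{qT\kappa^2}{2\rho K}+\frac{\rho\cV}2+\frac{2N\rho}{\beta^2}\Big)
&=\frac{10\cA}{\Lambda^4}+\frac{5\Lambda^7\cR}K+\frac{5\Lambda^{16}\kappa^2T}{2K^3}+\frac{5K\cV}{2\Lambda^{22}}+\frac{20T}{\Lambda^2}\notag\\
&\le\frac{10\cA}{\Lambda^4}+\frac{5\cR}\Lambda+\frac{5K\cV}{2\Lambda^{22}}+O(T/\Lambda).\label{eqn-third}
\end{align}

For the fourth term, note that a selection in round $t$ moves $\hat m_s$ by at most $\rho\|v_t\|$. As $|I_s|\le K$, at all times
\[
\|\hat m_s-m_s\|^2\le2\|e_s^0\|^2+2\rho^2K\sum_{t\in I_s}\|v_t\|^2 .
\]
Summing over all selections gives $\EE\sum_t\|\hat m_{S_t}-m_{S_t}\|^2\le2qT\kappa^2+2\rho^2K^2\cV$. The first three vectors in \eqref{eqn-xi} have second moments at most $P_0$, $4\kappa^2$ and $\kappa^2$. Hence
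\begin{equation}\label{eqn-fourth}
\frac2P\EE\sum_t\|\xi_t\|^2\le\frac8P\big(TP_0+7T\kappa^2+2\rho^2K^2\cV\big)\le O(T/\Lambda)+\frac{16K\cV}{\Lambda^{35}} .
\end{equation}

\paragraph{Combining the bounds.}
Insert \eqref{eqn-third} and \eqref{eqn-fourth} into \eqref{eqn-Z-upper} and compare with \eqref{eqn-Z-lower}. For large $C_0$ we have $10\Lambda^{-4}\le\Lambda^{-3}$, so the terms in $\cA$ can be dropped. What remains is $\cR/2+K\cV/(40\Lambda^{12})\lesssim T/\Lambda$, that is,
\begin{equation}\label{eqn-RV}
\cR\lesssim T/\Lambda,\qquad\cV\lesssim\Lambda^{11}T/K .
\end{equation}

\subsection{Bounding the number of steep rounds}

Let $T_1=|\{t:j_t\ge1\}|$. We track the potential $\Psi=\sum_{j=1}^J\log\det(A_j/P_0)$, which starts at zero. Put $H=J\log(1+L^2)$, so that $H\lesssim\Lambda^2/C_0^2$. Since $N\le P_0$, we always have $\Psi\le dH$. We account for the changes in round $t$ in the following order.

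\begin{enumerate}
\item (Creation) Adding a cut never decreases $\Psi$. If $j_t\ge1$, then the minimality of $j_t$ and the relation $A_{j_t}\preceq A_{j_t-1}$ give $\|\lambda_tG_t'\|_{A_{j_t}^{-1}}>1/2$. Call a new cut \emph{good} if $\|\bar G_t-G_t'\|\le\sqrt{P_0}/4$. A good cut has $\|\hat m_t\|_{A_{j_t}^{-1}}\ge1/4$, so it increases $\Psi$ by at least $\log(17/16)$.

\item (Revision) By Lemma~\ref{lem-logdet}, Step 4 decreases $\Psi$ by at most $2J\rho\|v_t\|/\sqrt{P_0}$.

\item (Deactivation) Deactivating a cut decreases $\Psi$ by at most $H$. This happens at most $T/K$ times in total.
\end{enumerate}

The probability that $N=2qT$ coins show heads is at most $1/(qT)$ by Chebyshev's inequality. Markov's inequality gives $\PP(\|\bar G_t-G_t'\|>\sqrt{P_0}/4)\le64\kappa^2/P_0$, where $\bar G_t$ is the average that Step 5 would obtain. The expected number of good cuts is therefore at least
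\[
q\Big(\EE T_1-\frac1q-\frac{64T\kappa^2}{P_0}\Big)\ge q\big(\EE T_1-O(T/\Lambda)\big).
\]
Using $\EE\sum_t\|v_t\|\le\sqrt{T\cV}$, $d\le T/K$, $J\le\Lambda$ and \eqref{eqn-RV}, we conclude that
\begin{equation}\label{eqn-T1}
\EE T_1\lesssim\frac T\Lambda+\frac1q\Big[\Big(d+\frac TK\Big)H+\frac{J\rho\sqrt{T\cV}}{\sqrt{P_0}}\Big]
\lesssim\frac T\Lambda+\frac T{C_0^2}+\frac{\sqrt{K^3T}}{\Lambda^{12}}\lesssim\frac T{C_0}.
\end{equation}

\subsection{Final steps}

By \eqref{eqn-r} and \eqref{eqn-RV}, $\EE\sum_{t:j_t=0}\Delta(x_t)\le2\cR\lesssim T/C_0$. Together with \eqref{eqn-T1} and Markov's inequality, this shows that
\[
T_1\le T/2\qquad\text{and}\qquad\sum_{t:j_t=0}\Delta(x_t)\le T/2
\]
both hold with probability $1-O(1/C_0)\ge2/3$. On that event, convexity gives $\Delta(\hat x)\le1$. The number of queries is at most
\[
3T+NK\le3\Lambda^2T\lesssim\Lambda^{10}d(1+\kappa)^{2/3}+\Lambda^{26}(1+\kappa)^2 .
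\]
Undoing the scaling proves the theorem.

\subsection{Proof of Lemma \ref{lem-round}}\label{sec-round}

Let $D_\psi(y,w)=\psi(y)-\psi(w)-\psi'(w)(y-w)$. We claim that
\begin{equation}\label{eqn-bregman}
D_\psi(y,w)+a(y-w)\ge-\eta a^2(1+|w|),\qquad\forall y,w\in\RR,\ |a|\le2 .
\end{equation}
The conjugate of $\psi$ is $\psi^*(p)=(\cosh(\eta p)-1)/\eta$. With $p=\psi'(w)$, the minimum of the left-hand side over $y$ is $-[\psi^*(p-a)-\psi^*(p)+a(\psi^*)'(p)]$. By Taylor's theorem, the bracket is at most $\frac12a^2\eta e^{2\eta}\cosh(\eta p)$. Since $\cosh(\eta p)=\sqrt{1+w^2}$ and $e^{2\eta}\le2$, the claim follows.

Fix $x\in\BB$ and write $\delta=x-x_t$. The quadratic part of $F_t$ has Hessian at least $(P/2)I$, and $x_t$ minimizes $F_t$ over $\BB$. Thus
\[
F_t(x)\ge F_t(x_t)+\frac P4\|\delta\|^2+\sum_sD_\psi\big(\ip{\hat m_s}{x-z_s},\ip{\hat m_s}{x_t-z_s}\big).
\]
Add $\ip{h_t}\delta=\sum_s\tilde\alpha_s\ip{\hat m_s}\delta+\ip{\xi_t}\delta$ to both sides. By \eqref{eqn-bregman} and $\ip{\xi_t}\delta\ge-\frac P8\|\delta\|^2-\frac2P\|\xi_t\|^2$,
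\begin{equation}\label{eqn-tilt}
F_t(x)+\ip{h_t}\delta\ge F_t(x_t)+\frac P8\|\delta\|^2-\eta\sum_s\tilde\alpha_s^2\big(1+|\ip{\hat m_s}{x_t-z_s}|\big)-\frac{2\|\xi_t\|^2}P .
\end{equation}

It remains to account for Steps 4 and 5. Let $\hat m'$ and $z'$ be the revised values of the selected cut $S$. The argument of its slab changes by
\[
\big|\ip{\hat m'-\hat m_S}{x-z'}-\beta w_t\big|\le\rho\|v_t\|\big(\|\delta\|+\|v_t\|\big)+\beta|w_t|\le\frac{3\rho}2\|v_t\|^2+\frac\rho2\|\delta\|^2+\beta|w_t| ,
\]
and its penalty decreases by at most $\Lambda^5$ times this amount. Its quadratic term increases by
\[
\mu\beta\ip{v_t}{v_t+\delta}-\frac{\mu\beta^2}2\|v_t\|^2\ge\frac{\mu\beta}4\|v_t\|^2-\frac{\mu\beta}2\|\delta\|^2 .
\]
A new cut adds at least $-\frac\mu2\|\delta\|^2$, because $\psi\ge0$.

The total loss proportional to $\|\delta\|^2$ has coefficient $(\Lambda^5\rho+\mu\beta+\mu)/2\le3\mu/2\le P/8$, so it is absorbed in \eqref{eqn-tilt}. Moreover, $\Lambda^5\beta=\Lambda^{-4}$ and
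\[
\frac{\mu\beta}4-\frac{3\Lambda^5\rho}2=\frac K{16\Lambda^{12}}-\frac{3K}{2\Lambda^{13}}\ge\frac K{20\Lambda^{12}} .
\]
Therefore $F_{t+1}(x)\ge F_t(x_t)+\ip{h_t}{x_t}-E_t$ for every $x\in\BB$.

\subsection{Proof of Lemma \ref{lem-cut}}\label{sec-cut}

Consider a round $t\in I_s$. Let $e,e'$ be the values of $\hat m_s-m_s$ before and after the revision, and let $z,z'$ be the corresponding anchors. The anchor update gives
\[
|\ell_s(z')|\le(1-\beta)|\ell_s(z)|+\beta|\ell_s(x_t)| .
\]
Since $m_s\in L\BB$ and $\ip{m_s}{v_t}=\ell_s(x_t)-\ell_s(z)$, the slope update gives
\begin{align*}
\|e'\|^2&\le\|e\|^2-2\rho\sgn(w_t)\ip e{v_t}+\rho^2\|v_t\|^2\\
&\le\|e\|^2-2\rho\big(|w_t|-|\ell_s(x_t)|-|\ell_s(z)|\big)+\rho^2\|v_t\|^2 .
\end{align*}
Set $\Phi=\|e\|^2/(2\rho)+|\ell_s(z)|/\beta$, and let $\Phi'$ be its revised value. The two inequalities combine to
\[
|w_t|+\Phi'\le\Phi+2|\ell_s(x_t)|+\frac\rho2\|v_t\|^2 .
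\]
At creation, $\Phi=\|e_s^0\|^2/(2\rho)+r_s/\beta$. At the end,
\[
\frac{D_s}\beta\le\frac{|\ell_s(z)|+2\|e\|}\beta\le\Phi+\frac{2\rho}{\beta^2}.
\]
Summing over $t\in I_s$ completes the proof.

\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower-proof}

The hard function hides $k$ directions, which must be found one at a time. To find the next one, the agent has to predict $By$ for an unknown matrix $B$ at a vector $y$ that is far from the span of the previous such vectors. All $k$ predictions require order $dk$ bits about $B$, while a typical noisy answer supplies $O(\log d)$ bits.

The notation in this appendix is independent of \eqref{eqn-params}, and hidden constants may depend on $\theta$. We rescale so that $R=1$ and $\varepsilon=1/2$. Then $\sigma=\kappa/2$ and $L\ge d^3/2$.

\subsection{The instances}

For integers $k\ge2$ and $D$, let $a=1/(2\sqrt k)$ and $\omega=\sqrt{20\log d/D}$. Define
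\[
\begin{array}{lllll}
\theta>0:&\gamma=\theta/2,&\zeta=0,&\nu=(1+\gamma/4)^{-1},&M=\gamma/(2\omega);\\[2pt]
\theta=0:&\gamma=1/(8k),&\zeta=2\gamma,&\nu=1,&M=2/(\omega\sqrt k).
\end{array}
\]
Put $\chi=\omega/(aM)$ and $b=e^3/(a\gamma)$. Given $k$, let $D$ be the smallest integer such that
\begin{equation}\label{eqn-chi}
\chi\sqrt k\le\gamma/200 .
\end{equation}
Then $D\asymp k\log d$ when $\theta>0$, and $D\asymp k^{5/2}\log d$ when $\theta=0$. In both cases $D\ge20k\log d$. Let $k$ be the largest integer with $4Dkb^2\le\sigma^2$, so that
\begin{equation}\label{eqn-k}
k\asymp(\kappa^2/\log d)^{1/3}\quad(\theta>0),\qquad k\asymp(\kappa^2/\log d)^{2/13}\quad(\theta=0).
\end{equation}
For large $C_\theta$, the hypotheses ensure $k\ge2$ and $D\le d/2$. Let $n=d-D$ and write $x=(y,z)\in\RR^D\times\RR^n$.

Draw a uniformly random orthonormal family $v_1,\dots,v_k\in\RR^D$. Independently, draw $B\in\RR^{n\times D}$ with standard Gaussian entries. For $0\le j\le k$, let $U_j$ be the set of $u\in\RR^D$ with $\|u\|\le M$ such that, for all $i\le j$,
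\[
a\,|\ip u{v_1+\dots+v_i}|\le1\quad(\theta>0),\qquad ak\,|\ip u{v_i}|\le1\quad(\theta=0).
\]
Let $W_j(y)=\max_{u\in U_j}\ip uy$, and let $u_j(y)$ be the maximizer of least norm. If $\pi_j$ is the projection onto $\{v_1,\dots,v_j\}^\perp$, then
\begin{equation}\label{eqn-W}
W_j(y)\ge W_k(y),\qquad W_j(y)\ge M\|\pi_jy\| .
\end{equation}
With $\Gamma=2b\sqrt{nD}$ and $c_i(y)=1-i\zeta-\ip{v_i}y/a$, define
\[
f(y,z)=\max\Big\{\|\Gamma z-bBy\|_\infty,\ W_k(y)-1,\ \max_{i\in[k]}c_i(y)\Big\}.
\]
This function is convex and nonnegative. It vanishes at $y^*=a\sum_iv_i$, $z^*=bBy^*/\Gamma$.

Call $B$ \emph{admissible} if every row satisfies $\|B_i\|^2\le4D$. This fails with probability at most $ne^{-D/2}\le1/d$. For admissible $B$, we have $\|y^*\|=1/2$ and $\|z^*\|\le1/2$. The Lipschitz constant is then at most $\Gamma+2b\sqrt D+M+1/a$, which is below $d^3/2$ for large $d$.

Each mean $g(x)$ will be the gradient of an affine minorant of $f$, which we call a \emph{piece}. Only the $2n$ \emph{row pieces} $\pm(\Gamma z_i-b\ip{B_i}y)$ are reported with noise. For these, the $y$-part of the gradient is multiplied by $k$ with probability $1/k$, in which case we say that row $i$ is \emph{shown}. Otherwise the $y$-part is replaced by zero. This noise has mean zero, and for admissible $B$ its variance is at most $4Dkb^2\le\sigma^2$.

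\subsection{A reference oracle}

The reference oracle keeps a stage $j$, initially $0$, and stops when $j=k$. At a point queried before, it reuses the earlier piece. At a new point $(y,z)$, its \emph{candidates} are the row pieces, the piece $\ip{\nu u_j(y)}\cdot-1$, and $c_1,\dots,c_j$. Let $\phi$ be their largest value at the query, and let $t_j=1-j\zeta-\gamma$.

If $\phi<t_j$, the oracle \emph{advances}: it adds $c_{j+1}$ to the candidates and increases the stage by one. In either case it reports the largest candidate, breaking ties in the order listed.

Fix an algorithm that makes $T-1$ queries, where
\[
T=\Big\lfloor\frac{n(k-1)}{2\log(6d)}\Big\rfloor\le d^2 ,
\]
and count its output as one more query. Call a new query at stage $j$ \emph{typical} if, for all $i>j$,
\[
|\ip{v_i}y|\le\omega\|\pi_jy\|,\qquad|\ip{v_i}{u_j(y)}|\le\omega M,\qquad|\ip{v_{j+1}+\dots+v_i}{u_j(y)}|\le\omega\sqrt kM .
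\]
Before this query, the reference oracle has used only $B$ and $v_1,\dots,v_j$. Conditionally on these and on the past, the remaining vectors form a uniform orthonormal family in a space of dimension at least $D/2$. By concentration on the sphere, each inequality fails with probability at most $2e^{-D\omega^2/4}=2d^{-5}$. Hence all queries are typical with probability at least $1-6/d^2$.

Consider a typical query at stage $j$. The choice of $M$ gives $\nu u_j(y)\in U_k$, so every candidate is a minorant of $f$. By \eqref{eqn-W} and the definition of $\phi$,
\begin{equation}\label{eqn-future}
|\ip{v_i}y|/a\le\chi W_j(y)\quad\forall i>j,\qquad W_j(y)\le(\phi+1)/\nu .
\end{equation}
In particular, $W_j(y)\le3$ when the oracle advances. Let $p$ be the value of the reported piece at the query. Either $p\ge t_j$ or $p\ge c_{j+1}(y)\ge1-(j+1)\zeta-3\chi$. In both cases,
\begin{equation}\label{eqn-value}
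f(y,z)\ge p\ge1-k\zeta-\gamma>1/2 .
\end{equation}

We next check that a valid oracle can give these answers.

\paragraph{Case 1: $\theta>0$.}
Here $p\ge\max\{\phi,1-\gamma\}$ and $\gamma\le1/4$. Thus $1\le(1+4\gamma/3)p$ and $W_j(y)\le(1+\gamma/4)(p+1)\le3p$. It follows that
\[
W_k(y)-1\le p+\frac\gamma4(p+1)\le(1+\gamma)p,\qquad c_i(y)\le1+3\chi p\le(1+2\gamma)p\quad\forall i>j .
\]
Hence $f(y,z)\le(1+\theta)p$. As $\min f=0$, the reported piece satisfies \eqref{eqn-subgrad}. The actual oracle follows the reference oracle until it meets an atypical query or reaches stage $k$. From then on it uses exact subgradients at new points.

\paragraph{Case 2: $\theta=0$.}
The actual oracle always reports the first largest piece among the row pieces, $\ip{u_k(y)}\cdot-1$, and $c_1,\dots,c_k$. This is a fixed selection of exact subgradients. At a typical query, $u_j(y)\in U_k\subseteq U_j$, so $u_k(y)=u_j(y)$. If $\phi\ge t_j$, then \eqref{eqn-chi} and \eqref{eqn-future} give
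\[
c_i(y)\le t_j-\gamma+\chi(\phi+1)<\phi,\qquad\forall i>j .
\]
If $\phi<t_j$, then $c_{j+1}(y)-c_i(y)\ge2\gamma-6\chi>0$ for all $i>j+1$. So the actual and reference oracles agree.

\medskip
By \eqref{eqn-value}, the algorithm can succeed only if the reference run contains an atypical query or reaches stage $k$.

\subsection{The cost of reaching the last stage}

Suppose that all queries are typical and stage $k$ is reached. For $i\in[k-1]$, let $(y^i,z^i)$ be the query at which the oracle advances from stage $i$ to stage $i+1$. At that query $\phi<t_i$. Together with \eqref{eqn-future}, this yields
\begin{equation}\label{eqn-advance}
\|\Gamma z^i-bBy^i\|_\infty\le1,\qquad\ip{v_i}{y^i}\ge a\gamma,\qquad|\ip{v_l}{y^i}|\le3\chi a\quad\forall l>i .
\end{equation}

Let $Y$ be the matrix with columns $y^1,\dots,y^{k-1}$, and let $X=(\ip{v_l}{y^i})_{l,i\in[k-1]}$. Then $X^\top X\preceq Y^\top Y$. The upper triangular part $X_0$ of $X$ satisfies
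\[
\log\det(I+b^2X_0^\top X_0)\ge2\log\det(bX_0)\ge2(k-1)\log(ba\gamma)=6(k-1).
\]
By \eqref{eqn-chi}, each column of $b(X-X_0)$ has norm at most $3\chi ab\sqrt k\le3e^3/200<1/2$. Lemma~\ref{lem-logdet} therefore gives
\begin{equation}\label{eqn-rank}
\log\det(I+b^2Y^\top Y)\ge5(k-1).
\end{equation}

Let $\mathcal E$ be the event that stage $k$ is reached, at most $n/2$ rows are shown, \eqref{eqn-rank} holds, and the first inequality in \eqref{eqn-advance} holds for every $i$. To bound its probability, we compare with a \emph{guessing oracle}. At each query, this oracle picks uniformly at random which piece to report and whether to advance. There are at most $2(2n+k+1)\le6d$ options. Given all other randomness, it reproduces the entire reference run with probability at least $(6d)^{-T}$. Thus
\[
\PP_{\rm ref}(\mathcal E)\le(6d)^T\,\PP_{\rm guess}(\mathcal E).
\]

The guessing oracle uses $B$ only through the rows that it shows. Conditionally on its run, the other rows are independent standard Gaussian vectors. For such a row $B_l$ and any fixed $\tau\in\RR^{k-1}$,
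\[
\PP\big(\|bY^\top B_l-\tau\|_\infty\le1\big)\le e^{(k-1)/2}\,\EE e^{-\|bY^\top B_l-\tau\|^2/2}\le\frac{e^{(k-1)/2}}{\sqrt{\det(I+b^2Y^\top Y)}} .
\]
Under \eqref{eqn-rank}, this is at most $e^{-2(k-1)}$. Multiplying over at least $n/2$ unshown rows gives $\PP_{\rm guess}(\mathcal E)\le e^{-n(k-1)}$. By the choice of $T$,
\[
\PP_{\rm ref}(\mathcal E)\le e^{-n(k-1)/2}.
\]

\subsection{Final steps}

The expected number of shown rows is at most $T/k$. So more than $n/2$ rows are shown with probability at most $1/\log(6d)$. Conditionally on $B$ being admissible, the algorithm therefore succeeds with probability at most
\[
\frac1{1-1/d}\Big(\frac6{d^2}+\frac1{\log(6d)}+e^{-n(k-1)/2}\Big),
\]
which is below $2/3$ for large $d$. Some admissible instance thus has success probability below $2/3$. It follows that $\cN_\theta\ge T\gtrsim dk/\log d$, and \eqref{eqn-k} gives both bounds.

\section{Proof of Corollary \ref{cor}}\label{sec-cor-proof}

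The upper bound is Theorem~\ref{thm-upper}, and the terms $d$ and $\kappa^2$ of the lower bound come from \eqref{eqn-known}. Theorem~\ref{thm-lower} supplies the mixed term when $d\ge C_\theta$ and $C_\theta\log d\le\kappa^2\le d^2$. Outside this range, $d\kappa^{2/3}=\widetilde O(d+\kappa^2)$.

Young's inequality gives $d\kappa^{2/3}\le d^{3/2}+\kappa^2$. For sharpness, take $LR/\varepsilon=d^3$ and $\kappa^2=d^{3/2-\delta}$ with $\delta\in(0,1)$. Then $d\kappa^{2/3}=d^{3/2-\delta/3}$, which exceeds $\kappa^2+d^{3/2-\delta}$ by a power of $d$.

\end{document}
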